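\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{\Large\bf Local Maximizers of the Multi-Information\\ and of Its Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local maximizers of the multi-information of $n$ variables with $N$ states each, and of its factorized proxies. Among distributions with uniform one-variable margins, the local maximizers of the multi-information are the vertices of the $n$-way assignment polytope. For fixed $N$ we determine their number up to a constant factor. With $d=n(N-1)$ it is of order $N^{n(d+1)}/(2^d(d+1)!)$, the largest order that the Upper Bound Theorem permits. For all $n\geq3$ and $N\geq 2$ we determine its logarithm up to $O(nN\log n)$. Still under uniform margins, we characterize the connected factorized measures whose local maximizers are all global: they use only pairs, and either the variables are binary or the pairs form a tree. Without the constraint on the margins, and for $N\geq3$ and $n\geq4$, only stars avoid strict local maximizers that are not global.
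\end{abstract}

\section{Introduction}

The multi-information measures how far a joint distribution is from a product distribution. Its maximization was proposed by Ay~\cite{Ay} in connection with infomax learning, and its global maximizers were studied by Ay and Knauf~\cite{AK}. Merkh and Mont\'ufar~\cite{MM} replaced it by averages over small margins, which are cheaper to estimate and to compute. They showed that such a factorized measure has the same global maximizers exactly when the margins form a connected covering of the variables.

These measures are meant to be optimized by local methods, and a local method can stop at a local maximizer. Optimality conditions for local maximizers are available~\cite{Ay,Matus,Rauh}. They do not say how many local maximizers there are, or whether passing to a proxy removes them. We address both questions, and find that measures with identical global maximizers can lie at opposite extremes.

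All global maximizers have uniform one-variable margins, so it is natural to search within the polytope $\sT$ of distributions with this property. On $\sT$ the local maximizers of the multi-information are the vertices. Our main result, Theorem~\ref{thm:main}, states that for fixed $N$ and $d=n(N-1)$ their number lies between two constant multiples of
\[
\frac{N^{n(d+1)}}{2^{d}\,(d+1)!}.
\]
Up to a factor depending only on $N$, no polytope of the same dimension and with as many facets has more vertices. Only $N!^{n-1}$ of them are global maximizers. In contrast, a sum of pairwise mutual informations over a connected graph has no other local maximizers on $\sT$ than the global ones, provided the graph is a tree or the variables are binary. Theorem~\ref{thm:class} shows that no other connected factorized measure has this property. We also give results on the full probability simplex.

Counting the vertices of multi-way transportation polytopes is an old problem; see~\cite{YKK,DK}. It arises in~\cite[Section~6]{MM} because copies of $\sT$ make up the set of maximizers of the separated factorized mutual information. The lower bound obtained there is $N!^{n-1}$. Linial and Luria~\cite{LL} constructed many non-integral vertices of the related polytope of tables with fixed line sums, and briefly considered $\sT$ as well. Their bound for line sums was improved in~\cite{LLT}, and the Upper Bound Theorem was applied to that polytope in~\cite{PT}. For $N=2$ our count follows from a classical sign symmetry, as explained in Remark~\ref{rem:binary}. This symmetry is absent for $N\geq3$, and the main work of this article is to do without it.

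\medskip

Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:I} treats the multi-information and Section~\ref{sec:FMI} the factorized measures. The two counting theorems are proved in Sections~\ref{sec:random} and~\ref{sec:switch}. Section~\ref{sec:disc} summarizes the results and states what remains open.

\section{Multi-information and factorized measures}
\label{sec:def}

Let $n,N\geq2$, and let $\Delta$ be the simplex of joint distributions of $X_1,\ldots,X_n$ on $\{0,\ldots,N-1\}^n$. For $\lambda\subseteq\{1,\ldots,n\}$ we write $p_\lambda$ for the margin of $X_\lambda=(X_i)_{i\in\lambda}$. The multi-information of $X_\lambda$ is
\[
I(X_\lambda)=\sum_{i\in\lambda}H(X_i)-H(X_\lambda),
\]
where $H$ is the entropy in nats. For two variables this is the mutual information $MI$. We write $I$ for the multi-information of all $n$ variables.

\begin{definition}
Let $\Lambda$ be a nonempty family of subsets of $\{1,\ldots,n\}$, each with at least two elements. The \emph{factorized multi-information} is
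\[
I_\Lambda=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}I(X_\lambda).
\]
Let $G_\Lambda$ be the graph on $\{1,\ldots,n\}$ that joins two indices if some member of $\Lambda$ contains both. We call $\Lambda$ a \emph{connected covering} if $G_\Lambda$ is connected, and a \emph{star} if it consists of the $n-1$ pairs containing one fixed index.
\end{definition}

\begin{proposition}[Global maximizers, {\cite[Corollary 4.10]{AK}, \cite[Section 5]{MM}}]
\label{prop:global}
The set $\sM$ of global maximizers of $I$ consists of the $N!^{n-1}$ uniform distributions on $N$ strings that differ pairwise in every coordinate. If $\Lambda$ is a connected covering, then $\sM$ is also the set of global maximizers of $I_\Lambda$.
\end{proposition}

We call a local maximizer \emph{spurious} if it is not a global maximizer. We consider maximization over $\Delta$ and over the \emph{assignment polytope}
\[
\sT=\{p\in\Delta\colon p_{\{i\}}\text{ is uniform for }i=1,\ldots,n\},
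\]
which contains $\sM$. Throughout, $d=n(N-1)$. The equations defining $\sT$ have rank $d+1$, so $\dim\sT=N^n-d-1$. A point of $\sT$ is a vertex if and only if no other point of $\sT$ is supported within its support. Equivalently, the columns of the margin equations indexed by its support are linearly independent.

We will recognize local maximizers by the next lemma. It rests on the infinite slope of the entropy at zero, as do the optimality conditions in~\cite{Matus}.

\begin{lemma}
\label{lem:face}
Let $\sP$ be $\Delta$ or $\sT$, and let $p\in\sP$ have positive one-variable margins. Let
\[
S_\Lambda(p)=\{x\colon p_\lambda(x_\lambda)>0\text{ for all }\lambda\in\Lambda\},
\]
and let $\sP'$ be the face of $\sP$ of distributions supported in $S_\Lambda(p)$. If $p$ is a strict local maximizer of $I_\Lambda$ on $\sP'$, then it is a strict local maximizer on $\sP$.
\end{lemma}

\begin{proof}
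We have
\[
|\Lambda|\,I_\Lambda(q)=F(q)+\sum_{\lambda\in\Lambda}\;\sum_{y\colon p_\lambda(y)=0}q_\lambda(y)\log q_\lambda(y),
\]
where $F$ is smooth near $p$. Let $\epsilon$ be the mass that $q$ puts outside $S_\Lambda(p)$. The numbers $q_\lambda(y)$ in the double sum are each at most $\epsilon$ and add up to at least $\epsilon$. So the double sum is at most $\epsilon\log\epsilon$, and it vanishes on $\sP'$.

Write $q$ as a convex combination of vertices of $\sP$. Those outside $\sP'$ have total weight $O(\epsilon)$. Replacing them by $p$ gives $q'\in\sP'$ with $|q-q'|=O(\epsilon)$. For $q$ near $p$ we obtain
\[
|\Lambda|\,I_\Lambda(q)\leq|\Lambda|\,I_\Lambda(q')+O(\epsilon)+\epsilon\log\epsilon .
\]
The right side is smaller than $|\Lambda|\,I_\Lambda(p)$ unless $\epsilon=0$ and $q=p$.
\end{proof}

\section{Local maximizers of the multi-information}
\label{sec:I}

\begin{proposition}
\label{prop:vertices}
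The local maximizers of $I$ on $\sT$ are the vertices of $\sT$, and all of them are strict.
\end{proposition}

\begin{proof}
On $\sT$ the function $I=n\log N-H(p)$ is strictly convex, so a local maximizer is a vertex. For the converse, apply Lemma~\ref{lem:face} with $\Lambda=\{\{1,\ldots,n\}\}$. If $p$ is a vertex, then $\sP'=\{p\}$.
\end{proof}

Let $V(n,N)$ be the number of vertices of $\sT$. The following is our main result.

\begin{theorem}[Number of local maximizers, fixed $N$]
\label{thm:main}
For every $N\geq2$ there is a constant $c_N>0$ such that, as $n\to\infty$,
\[
c_N\,\frac{N^{n(d+1)}}{2^d\,(d+1)!}\;\leq\;V(n,N)\;\leq\;(1+o(1))\,\frac{N^{n(d+1)}}{2^d\,(d+1)!}.
\]
The upper bound holds for every polytope of dimension $N^n-d-1$ with at most $N^n$ facets.
\end{theorem}

In particular, changing the uniform margins to any other positive margins increases the number of vertices by at most a factor depending on $N$. The next theorem is less precise, but it holds uniformly in both parameters.

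\begin{theorem}[Number of local maximizers, arbitrary $N$]
\label{thm:uniform}
There is an absolute constant $C$ such that, for all $n\geq3$ and $N\geq2$,
\[
n^{-Cd}\,\frac{N^{n(d+1)}}{(d+1)!}\;\leq\;V(n,N)\;\leq\;\frac{N^{n(d+1)}}{(d+1)!}.
\]
Consequently $\log V(n,N)=n(n-1)(N-1)\log N+O(nN\log n)$.
\end{theorem}

For fixed $n\geq3$ this gives $V(n,N)=N!^{\,n(n-1)}e^{O(N)}$. Up to the exponential factor, the number of local maximizers is the $n$th power of the number of global ones. The restriction $n\geq3$ is necessary, since $V(2,N)=N!$ by Birkhoff's theorem.

\begin{remark}
\label{rem:binary}
For $N=2$, list $d+1$ random states as the columns of a $d\times(d+1)$ matrix with entries $\pm1$. All maximal minors are nonzero with probability tending to one~\cite{KKS}. In that case exactly two of the $2^{d+1}$ sign changes of the columns produce a positive kernel vector, and hence a vertex. This is Wendel's argument~\cite{Wendel}. It shows that the upper bound in Theorem~\ref{thm:main} is asymptotically exact for $N=2$.
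\end{remark}

The separated factorized mutual information of two $N$-ary random vectors $\mathbf X$ and $\mathbf Y$ is $SFMI=\frac1n\sum_iMI(X_i,Y_i)$. By~\cite[Section~6]{MM}, its maximizers form $N!^n$ disjoint polytopes. On each of them, every $Y_i$ is a fixed permutation of $X_i$, and the distribution of $\mathbf X$ ranges over $\sT$. There we have $MI(\mathbf X,\mathbf Y)=H(\mathbf X)$, which gives the following.

\begin{corollary}[Maximizers of SFMI vs.\ MI]
Each polytope of SFMI maximizers has $V(n,N)$ vertices. They are the local minimizers of $MI(\mathbf X,\mathbf Y)$ on that polytope.
\end{corollary}

Dropping the constraint on the margins does not remove the spurious local maximizers.

\begin{proposition}
\label{prop:simplex}
For $n\geq16$ and $N\geq2$, the multi-information has at least $2^{n^2/32}$ strict spurious local maximizers on $\Delta$.
\end{proposition}

\begin{proof}
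First let $N=2$, with states written as $\pm1$. Choose $m=2^k$ with $n/8<m\leq n/4$. Consider an $n\times m$ sign matrix whose rows $s_i$ sum to zero, and whose first $2(m-1)$ rows list each nonconstant character of $\mathbb Z_2^k$ twice. Its columns are distinct. Give them the probabilities $1/m+v_j$, where $\sum_jv_j=0$. Then
\[
I=n\log2-\log m-\frac12\sum_i\langle s_i,v\rangle^2+\frac m2|v|^2+O(|v|^3).
\]
Parseval's identity gives $\sum_i\langle s_i,v\rangle^2\geq2m|v|^2$. By Lemma~\ref{lem:face}, $v=0$ is a strict local maximizer on $\Delta$. It is spurious because $m>2$. At least $n/2$ rows can be chosen freely, and different choices give different supports. This yields at least $\binom{m}{m/2}^{n/2}\geq2^{n^2/32}$ distributions.

For $N>2$, add the $N-2$ constant strings on the new symbols. A distribution on the enlarged support is a mixture, with weights $\alpha=(\alpha_0,\ldots,\alpha_{N-2})$, of a binary distribution $p^0$ and these strings. Its multi-information is $(n-1)H(\alpha)+\alpha_0I(p^0)$. Take for $p^0$ one of the points above and for $\alpha$ the unique optimal choice, which is positive. Lemma~\ref{lem:face} applies again.
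\end{proof}

Natural gradient ascent also misses the global maximizers, with high probability. The gradient flow of $I$ in the Fisher metric is
\begin{equation}
\label{eq:flow}
\frac{d}{dt}\log p_t(x)=\log p_t(x)-\sum_i\log (p_t)_{\{i\}}(x_i)-I(p_t).
\end{equation}

\begin{proposition}
\label{prop:flow}
Fix $N$, and draw $p_0$ uniformly from $\Delta$. The probability that the solution of~\eqref{eq:flow} converges to a point of $\sM$ is at most $n^{C}(N!/N^N)^n$, where $C$ depends only on $N$.
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Suppose $p_t\to p^*\in\sM$, and let $q\in\sT$. Since $q$ and $p^*$ have equal one-variable margins, \eqref{eq:flow} gives
\[
e^t\langle q-p^*,\log p_0\rangle=\langle q-p^*,\log p_t\rangle\leq-\langle p^*,\log p_t\rangle\to\log N.
\]
So $p^*$ maximizes $\langle\,\cdot\,,\log p_0\rangle$ over $\sT$.

We can take $p_0$ proportional to a vector of independent standard exponential variables $Z_x$. Put $\theta=n\log N-3\log n$ and $S=\{x\colon Z_x\geq\theta\}$. Each state lies in $S$ with probability $n^3/N^n$.

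Suppose no point of $\sT$ is supported in $S$. By separation, some function $L(x)=\sum_if_i(x_i)$ with mean zero under the uniform distribution is positive on $S$. Such functions satisfy $\E L^4\leq C(\E L^2)^2$, so each set $\{L\leq0\}$ has at least $cN^n$ elements, for some $c>0$. There are $e^{O(n^2)}$ such sets, since $N^n$ hyperplanes cut $\R^d$ into at most that many faces. The probability that $S$ misses one of them is at most $e^{O(n^2)-cn^3}$.

Otherwise, comparing with a point of $\sT$ supported in $S$ shows that the geometric mean of $Z_x$ over the support of $p^*$ is at least $\theta$. Then these $N$ variables sum to at least $N\theta$. For a given $p^*$ this has probability $O(\theta^{N-1}e^{-N\theta})$. Summing over the $N!^{n-1}$ choices of $p^*$ completes the proof.
\end{proof}

\section{Local maximizers of the factorized multi-information}
\label{sec:FMI}

By Proposition~\ref{prop:global}, all connected coverings have the same global maximizers. Their local maximizers differ.

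\begin{theorem}[Local maximizers of $I_\Lambda$, uniform margins]
\label{thm:class}
Let $\Lambda$ be a connected covering. Then $I_\Lambda$ has no spurious local maximizer on $\sT$ if and only if all members of $\Lambda$ are pairs and either $N=2$ or $G_\Lambda$ is a tree. In every other case it has a strict spurious local maximizer on $\sT$.
\end{theorem}

\begin{proof}
We begin with the \emph{if} statement. Write $\mu(p)=(p_\lambda)_{\lambda\in\Lambda}$. We claim that for $p\in\sT$ the vector $\mu(p)$ is a convex combination of vectors $\mu(p^j)$ with $p^j\in\sM$.

If $N=2$, a pair margin of $p$ is unchanged when both variables are flipped. Hence $\mu(p)=\sum_xp(x)\,\mu(\frac12\delta_x+\frac12\delta_{\bar x})$, where $\bar x$ is the complement of $x$. If $G_\Lambda$ is a tree, Birkhoff's theorem writes each edge margin as a mixture of permutations. Draw these permutations independently for the different edges. Every outcome is realized by an element of $\sM$. This proves the claim.

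On $\sT$, the function $I_\Lambda$ is a strictly convex function of $\mu$. The vectors $\mu((1-\epsilon)p+\epsilon p^j)$ have $\mu(p)$ as their weighted average. If $p$ is a local maximizer, they must therefore all equal $\mu(p)$. So $p$ has the same $\Lambda$-margins as a global maximizer, and is one itself.

\smallskip

For the converse there are two cases: (a) some member of $\Lambda$ has at least three elements; (b) all members are pairs, $N\geq3$, and $G_\Lambda$ has a cycle. Partition the indices into three sets $B_1,B_2,B_3$ that induce connected subgraphs of $G_\Lambda$. In case (a) we can arrange that one member of $\Lambda$ meets all three. In case (b) we can arrange that every two of them are joined by an edge. To do so, start from three elements of the member, or from three arcs of the cycle, and attach the other indices one at a time.

Define $p\in\sT$ by setting $X_i=U_j$ for $i\in B_j$, where $(U_1,U_2,U_3)$ gives mass $1/(2N)$ to each of
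\[
\text{(a)}\quad000,\ 011,\ 101,\ 110,\qquad\qquad
\text{(b)}\quad012,\ 020,\ 102,\ 121,\ 201,\ 210,
\]
and mass $1/N$ to the constant triple on each unused symbol. Its support has more than $N$ elements, so $p\notin\sM$. By Lemma~\ref{lem:face}, it suffices to show that $p$ is the only $q\in\sT$ supported in $S_\Lambda(p)$.

Every state in $S_\Lambda(p)$ is constant on each $B_j$, so we may regard it as a triple. In case (a) the triple lies in the support of $(U_1,U_2,U_3)$, and uniform margins force $q=p$. In case (b) the triple is compatible with the three pair margins. This allows just two further triples, $010$ and $101$. The equations
\begin{align*}
q(U_1=0)&=q(U_2=1)=q(U_3=0),\\
q(U_1=1)&=q(U_2=0)=q(U_3=1)
\end{align*}
give $q_{012}=q_{020}=q_{210}=\alpha$ and $q_{102}=q_{121}=q_{201}=\beta$ for some $\alpha,\beta$. The margin of $U_1$ then gives
\[
q_{010}+2\alpha=q_{101}+2\beta=\alpha+\beta=1/N.
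\]
Hence $q_{010}=q_{101}=0$ and $\alpha=\beta=1/(2N)$, so $q=p$.
\end{proof}

When the margins are free, fewer families remain.

\begin{theorem}[Local maximizers of $I_\Lambda$, free margins]
\label{thm:free}
Let $\Lambda$ be a connected covering, and consider $I_\Lambda$ on $\Delta$.
\begin{enumerate}
\item If $\Lambda$ is a star, every distribution is joined to a global maximizer by a continuous path along which $I_\Lambda$ does not decrease. In particular, there is no strict spurious local maximizer.
\item If $N\geq3$, $n\geq4$ and $\Lambda$ is not a star, there is a strict spurious local maximizer.
\item If $N=2$ and $\Lambda$ is the edge set of a tree, there is no spurious local maximizer.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $X_1$ be the center. First move linearly to the distribution with the same edge margins under which the other variables are independent given $X_1$. This leaves $I_\Lambda$ constant. We can now vary the channels from $X_1$ to the $X_i$ separately.

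The mutual information is convex in the channel. So on any line through the current channel within its face, one of the two directions is nondecreasing all the way to the boundary. After finitely many such moves we have $X_i=f_i(X_1)$.

If $f_i$ is not injective, choose an input $x$ that shares its image with another input, and an unused output $y$. Send $x$ to $y$ with a probability that increases from $0$ to $1$. Earlier channels on this path are degraded versions of later ones, so the mutual information does not decrease. Repeating this makes every $f_i$ a bijection. Then $I_\Lambda=H(X_1)$, and we finish by moving $X_1$ linearly to the uniform distribution.

\smallskip

(2) The graph $G_\Lambda$ is connected, has at least four vertices and is not a star, so it has two disjoint edges. Extend them to a partition into connected sets $B_1,B_2$. Put $X_i=U_j$ for $i\in B_j$, and let $(U_1,U_2)$ range over the distributions on
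\[
\{00,\ 01\}\cup\{12,\ 22\}\cup\{33\}\cup\cdots\cup\{(N-1)(N-1)\}.
\]
Let $K$ indicate which of the displayed sets occurs. It is a function of each $U_j$, and given $K$ one of $U_1,U_2$ is constant. Hence $MI(U_1,U_2)=H(K)$, and on this face of $\Delta$
\[
|\Lambda|\,I_\Lambda=b_1H(U_1)+b_2H(U_2)+b_0H(K).
\]
Here $b_j=\sum_\lambda\max(|\lambda\cap B_j|-1,0)\geq1$ for $j=1,2$, and $b_0\geq1$ counts the members of $\Lambda$ that meet both sets.

Each of the listed pairs is the only one with its value of $U_1$, or the only one with its value of $U_2$. So the function is strictly concave and has infinite inward slope at the boundary of the face. Its maximizer $p$ lies in the relative interior, and $S_\Lambda(p)$ is the support of $p$. By Lemma~\ref{lem:face}, $p$ is a strict local maximizer on $\Delta$. Its support has $N+1$ elements, so it is spurious.

\smallskip

(3) Let $p$ be a local maximizer. We first show that no variable is constant. If $p=\delta_x$, mixing in $\delta_{\bar x}$ increases $I_\Lambda$. If some but not all variables are constant, there is an edge with $X_j$ constant and $X_i$ not. Replacing $X_j$ by $X_i$ with small probability makes that term positive and decreases no other term.

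On a tree, compatible edge margins always extend to a joint distribution. So $p$ is locally maximal along every segment of compatible edge margins. With the one-variable margins fixed, $MI$ is strictly convex in the $2\times2$ table, so each edge table has a zero entry. Relabeling values along the tree, we may assume that $X_i\leq X_j$ or $X_j\leq X_i$ almost surely on each edge.

Put $w_i=p(X_i=1)\in(0,1)$, and let $h$ be the binary entropy function. An edge with $w_i\leq w_j$ contributes $h(w_i)-w_jh(w_i/w_j)$. For $w_i<w_j$, its derivative in $w_i$ is $\log\frac{1-w_i}{w_j-w_i}>0$. For $w_i=w_j$ it equals $h(w_i)$. If $\min_iw_i<1/2$, raising all the minimal $w_i$ by the same small amount moves the tables along a segment and increases $I_\Lambda$. So $\min_iw_i\geq1/2$, and by symmetry $\max_iw_i\leq1/2$. All variables are therefore uniform and equal, and $p\in\sM$.
\end{proof}

\section{Random simplices}
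\label{sec:random}

In this section we prove Theorem~\ref{thm:main}. Here $N$ is fixed, $n$ is large, $r=N-1$ and $m=d+1$. The letters $c,C$ denote positive constants that depend only on $N$, and $|\cdot|$ is the Euclidean or Frobenius norm.

Choose $v_0,\ldots,v_{N-1}\in\R^r$ with $\langle v_a,v_a\rangle=r$ and $\langle v_a,v_b\rangle=-1$ for $a\neq b$. A distribution $q$ on the symbols is uniform if and only if $\sum_aq(a)v_a=0$. If $\xi$ is uniform on these vectors, then
\[
\E\xi=0,\qquad\E\xi\xi^\top=\Id,\qquad|\xi|^2=r.
\]
A \emph{block} is an $r\times m$ matrix $\Xi$ whose columns $\xi_1,\ldots,\xi_m$ are independent copies of $\xi$. Let $A$ be the $d\times m$ matrix obtained by stacking $n$ independent blocks $\Xi_1,\ldots,\Xi_n$. Its columns encode $m$ independent uniform states. Let $\sV$ be the event that the kernel of $A$ is spanned by a single vector with positive entries.

\begin{proposition}
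\label{prop:prob}
We have $\Pr(\sV)\geq c\,2^{-d}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\sV$ the columns of $A$ are distinct, and the normalized kernel vector is the only point of $\sT$ supported on the corresponding states. So it is a vertex with support of size $m$. Each vertex arises from at most $m!$ of the $N^{nm}$ matrices, and Proposition~\ref{prop:prob} gives the lower bound.

The Upper Bound Theorem~\cite{McM}, in its dual form, states that a $D$-dimensional polytope with at most $f$ facets has at most
\[
\binom{f-\lceil D/2\rceil}{f-D}+\binom{f-\lfloor D/2\rfloor-1}{f-D}
\]
vertices. For $f=N^n$ and $D=f-m$ this is at most $2\big(\frac{f+m}2\big)^m/m!$. Since $m^2/f\to0$, the upper bound follows.
\end{proof}

For a Gaussian matrix the probability of $\sV$ is exactly $2^{-d}$~\cite{Wendel}, and this is the largest possible value for independent columns with a common density~\cite{WW}. Since $\sV$ is exponentially rare, ordinary Gaussian approximation does not suffice. Instead we integrate over the candidates $w$ for the kernel vector, as in the Kac--Rice formula~\cite{AW}. Given $w$, the blocks remain independent after conditioning on $Aw\approx0$. We then compare the resulting Jacobian with the Gaussian one block by block, using Girko's method of perpendiculars~\cite{Girko}. The errors in this comparison turn out to be summable. Random weights were used to smooth out sums of discrete variables in~\cite{KS,Tikh}.

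\subsection{Weight vectors}

Fix a smooth even probability density $\psi$ on $\R^r$ supported in the unit ball, with characteristic function $\hat\psi$. Put
\[
\delta=e^{-\sqrt d},\qquad\psi_\delta(y)=\delta^{-r}\psi(y/\delta),\qquad\varphi(t)=\E e^{i\langle t,\xi\rangle},\qquad\ell=4r+4.
\]
For a unit vector $w\in\R^m$ define
\[
\rho_w(t)=|\hat\psi(\delta t)|\max_{|J|\leq\ell}\;\prod_{j\notin J}|\varphi(w_jt)|.
\]
Let $W$ be the set of unit vectors that satisfy
\begin{equation}
\label{eq:W}
\min_jw_j\geq d^{-3},\qquad\sum_jw_j^4\leq\frac{C_0}d,\qquad\int_{\R^r}(1+|t|)^{\ell+20}\rho_w(t)\,dt\leq C_0.
\end{equation}

\begin{lemma}
\label{lem:W}
For a suitable $C_0=C_0(N)$, the set $W$ has at least half the area of the positive part of the unit sphere.
\end{lemma}

\begin{proof}
A uniform point of the positive part is $w=g/|g|$, where the $g_j$ are absolute values of independent standard Gaussians. With probability tending to one,
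\[
m/4\leq|g|^2\leq4m,\qquad\sum_jg_j^4\leq4m,\qquad\min_jg_j\geq d^{-2}.
\]
On this event the first two conditions in~\eqref{eq:W} hold if $C_0\geq64$.

Since $|\varphi(t)|^2=N^{-2}\sum_{a,b}\cos\langle t,v_a-v_b\rangle$, we have, for $s\in\R^r$,
\[
\E|\varphi(g_js)|^2=N^{-2}\sum_{a,b}e^{-\langle s,v_a-v_b\rangle^2/2}\leq e^{-c\min(|s|^2,1)}.
\]
Split the indices into $\ell+1$ groups of nearly equal size. Every $J$ with $|J|\leq\ell$ misses one of the groups, so
\[
\E\max_{|J|\leq\ell}\prod_{j\notin J}|\varphi(g_js)|\leq Ce^{-cm\min(|s|^2,1)}.
\]
Substitute $t=|g|s$ in the integral in~\eqref{eq:W}, and use the rapid decay of $\hat\psi$. The expectation of that integral over the above event is at most
\[
Cm^{r/2}\int(1+\sqrt m\,|s|)^{\ell+20}\,(1+\delta|s|)^{-\ell-21-r}\,e^{-cm\min(|s|^2,1)}\,ds .
\]
The region $|s|\leq1$ contributes at most $C$. The rest contributes at most $(m/\delta)^Ce^{-cm}$, which tends to zero. Markov's inequality completes the proof.
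\end{proof}

\subsection{A conditioned block}

Fix $w\in W$. All estimates below are uniform in $w$. Define
\[
z=\E\psi_\delta(\Xi w),\qquad\E_\nu F=z^{-1}\,\E[F\,\psi_\delta(\Xi w)],
\]
so that $\nu$ is the law of a block conditioned on $\Xi w\approx0$. Fourier inversion gives
\begin{equation}
\label{eq:fourier}
\E[F\,\psi_\delta(\Xi w)]=(2\pi)^{-r}\int\hat\psi(\delta t)\,\E\big[Fe^{i\langle t,\Xi w\rangle}\big]\,dt.
\end{equation}

By~\eqref{eq:W} we have $\max_jw_j\leq Cd^{-1/4}$. So for $|t|\leq d^{1/10}$ every $\varphi(w_jt)$ is close to one, and we can define
\[
\Phi(t)=\prod_j\varphi(w_jt),\qquad\E_tF=\Phi(t)^{-1}\,\E\big[Fe^{i\langle t,\Xi w\rangle}\big].
\]
The functional $\E_t$ integrates against a complex product measure of total mass one. The algebraic rules for moments and cumulants of independent variables apply to it. We write $O_t(\epsilon)$ for a quantity bounded by $C(1+|t|)^C\epsilon$ on the range $|t|\leq d^{1/10}$.

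Norms $\|F\|_s$ refer to the unconditioned law. We use the following form of hypercontractivity~\cite[Chapter~10]{OD}. If $F$ is a polynomial of degree at most $\ell$ in the entries of $\Xi$, then $\|F\|_s\leq C_s\|F\|_2$ for each $s\geq2$, where $C_s$ depends only on $s$ and $N$.

\begin{lemma}
\label{lem:transfer}
We have $z=(2\pi)^{-r/2}(1+O(1/d))$. Moreover, every polynomial $F$ of degree at most $\ell$ in the entries of $\Xi$ satisfies the following.
\begin{enumerate}
\item $|\E_\nu F|\leq C\|F\|_2$.
\item If $\E_tF-\E F=O_t(\epsilon)$, then $|\E_\nu F-\E F|\leq C\epsilon+Cd^{-2}\|F\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\sum_jw_j^3\leq Cd^{-1/2}$. Expanding $\log\varphi$ to fourth order gives, for $|t|\leq d^{1/10}$,
\begin{equation}
\label{eq:Phi}
\Phi(t)=e^{-|t|^2/2}\Big(1-\frac i6\,\E\langle t,\xi\rangle^3\sum_jw_j^3+O\Big(\frac{|t|^4+|t|^6}d\Big)\Big).
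\end{equation}
Insert this in~\eqref{eq:fourier} with $F=1$. The cubic term is odd and integrates to zero, and $\hat\psi(\delta t)=1+O(\delta|t|)$. By~\eqref{eq:W}, the range $|t|>d^{1/10}$ contributes $O(d^{-2})$. This proves the estimate for $z$.

Next write $F=\sum_{|J|\leq\ell}F_J$ in its Hoeffding decomposition. Here $F_J$ depends only on the columns in $J$ and has mean zero in each of them, and $\sum_J\|F_J\|_2^2=\|F\|_2^2$. Hence
\[
\E\big[F_Je^{i\langle t,\Xi w\rangle}\big]=\E\Big[F_J\prod_{j\in J}\big(e^{iw_j\langle t,\xi_j\rangle}-1\big)\Big]\prod_{j\notin J}\varphi(w_jt).
\]
The expectation on the right has modulus at most $\|F_J\|_2\prod_{j\in J}(\sqrt r\,w_j|t|)$. Since $\sum_{|J|\leq\ell}\prod_{j\in J}w_j^2\leq\ell+1$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:integrand}
\big|\hat\psi(\delta t)\,\E\big[Fe^{i\langle t,\Xi w\rangle}\big]\big|\leq C\|F\|_2\,(1+|t|)^\ell\rho_w(t).
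\end{equation}
Integrating and using~\eqref{eq:W} proves (1).

For (2), apply~\eqref{eq:fourier} to $F-\E F$. By~\eqref{eq:integrand} and~\eqref{eq:W}, the range $|t|>d^{1/10}$ contributes at most $Cd^{-2}\|F\|_2$. On the remaining range the integrand is $\hat\psi(\delta t)\Phi(t)\,O_t(\epsilon)$, and its integral is $O(\epsilon)$ by~\eqref{eq:Phi}.
\end{proof}

The next lemma is the central estimate. It holds for every projection orthogonal to $w$, so we will need no information about the subspace spanned by the other blocks.

\begin{lemma}
\label{lem:block}
Let $P$ be an orthogonal projection of $\R^m$ of rank $k\geq r$ with $Pw=0$, and let $G=\Xi P\Xi^\top$. Then
\begin{align}
\E_\nu\sqrt{\det G}&\geq k^{r/2}\Big(1-\frac{r^2}{4k}-Ck^{-5/4}-C(kd)^{-1/2}\Big),\label{eq:a}\\
\E_\nu\sqrt{\det G}&\geq c,\label{eq:b}\\
\E_\nu\det G&\leq k^r(1+C/k).\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
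Put $R=G/k-\Id$ and $\tau=\sum_jP_{jj}^2$. We have $k\leq d$, $0\leq P_{jj}\leq1$, $\sum_jP_{jj}=k$ and $\sum_lP_{jl}^2=P_{jj}$. H\"older's inequality and~\eqref{eq:W} give
\begin{equation}
\label{eq:holder}
\sum_jP_{jj}w_j\leq Ck^{3/4}d^{-1/4},\qquad\sum_jP_{jj}w_j^2\leq Ck^{1/2}d^{-1/2}.
\end{equation}

\emph{Unconditioned moments.} The terms of
\[
kR=\sum_{j<l}P_{jl}(\xi_j\xi_l^\top+\xi_l\xi_j^\top)+\sum_jP_{jj}(\xi_j\xi_j^\top-\Id)
\]
are centered and uncorrelated. Using $|\xi|^2=r$ we find
\[
k^2\,\E(\tr R)^2=2r(k-\tau),\qquad k^2\,\E\tr(R^2)=(r^2+r)(k-\tau)+(r^2-r)\tau .
\]
For the quadratic form $Q(R)=\frac18(\tr R)^2-\frac14\tr(R^2)$ this gives
\begin{equation}
\label{eq:Q}
\E Q(R)=-\frac{r^2}{4k}+\frac{r\tau}{4k^2}\geq-\frac{r^2}{4k}.
\end{equation}
Also $\E|R|^2\leq C/k$. By hypercontractivity and Lemma~\ref{lem:transfer}(1),
\begin{equation}
\label{eq:moments}
\E_\nu|R|^s\leq Ck^{-s/2}\qquad\text{for }1\leq s\leq2r+2,
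\end{equation}
first for even $s$ and then in general by H\"older's inequality.

\smallskip

\emph{Moments under $\E_t$.} Each moment of $\xi_j$ of bounded order changes by $O(w_j|t|)$ when $\E$ is replaced by $\E_t$. More precisely, the mean is
\[
a_j=\E_t\xi_j=iw_jt+O(w_j^2|t|^2).
\]
Let $M$ be the matrix with columns $a_j$. Its leading part $i\,tw^\top$ is annihilated by $P$, so
\begin{equation}
\label{eq:MP}
|MP|=O_t(d^{-1/2}).
\end{equation}
Put $\zeta_j=\xi_j-a_j$ and $\Sigma_j=\E_t\zeta_j\zeta_j^\top$. Then
\[
\Sigma_j=\Id+O(w_j|t|),\qquad\tr\Sigma_j=r-a_j^\top a_j=r+O(w_j^2|t|^2).
\]
Since $\E_tG=\sum_jP_{jj}\Sigma_j+(MP)(MP)^\top$, the bounds~\eqref{eq:holder} and~\eqref{eq:MP} give
\begin{equation}
\label{eq:mean}
\E_tR=O_t\big((kd)^{-1/4}\big),\qquad\E_t\tr R=O_t\big((kd)^{-1/2}\big).
\end{equation}

Let $b_j$ be the $j$th column of $MP$. Then
\[
G-\E_tG=\sum_{j<l}P_{jl}(\zeta_j\zeta_l^\top+\zeta_l\zeta_j^\top)+\sum_j\Big(P_{jj}(\zeta_j\zeta_j^\top-\Sigma_j)+\zeta_jb_j^\top+b_j\zeta_j^\top\Big),
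\]
and the terms are uncorrelated under $\E_t$. So the covariance of two entries of $G$ under $\E_t$ differs from its value under $\E$ by at most
\[
C|t|\sum_{j,l}P_{jl}^2w_j+C\sum_j\big(P_{jj}|b_j|+|b_j|^2\big)=O_t(k^{3/4}).
\]
Dividing by $k^2$ and using~\eqref{eq:mean}, we get
\[
\E_tQ(R)-\E Q(R)=O_t\big(k^{-5/4}+(kd)^{-1/2}\big).
\]
Lemma~\ref{lem:transfer}(2) and~\eqref{eq:Q} now give
\begin{equation}
\label{eq:nu}
|\E_\nu\tr R|\leq C(kd)^{-1/2},\qquad\E_\nu Q(R)\geq-\frac{r^2}{4k}-Ck^{-5/4}-C(kd)^{-1/2}.
\end{equation}

\smallskip

\emph{Proof of~\eqref{eq:a} and~\eqref{eq:c}.} Whenever $\Id+R$ is positive semidefinite,
\begin{align*}
\sqrt{\det(\Id+R)}&\geq1+\tfrac12\tr R+Q(R)-C|R|^3,\\
\det(\Id+R)&\leq1+\tr R+C\big(|R|^2+|R|^{2r}\big).
\end{align*}
The first inequality is Taylor's formula for $|R|\leq1/2$. For $|R|>1/2$ its right side is negative if $C$ is large. The second follows by expanding the determinant. Taking expectations and using~\eqref{eq:moments} and~\eqref{eq:nu} proves both bounds.

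\smallskip

\emph{Proof of~\eqref{eq:b}.} Let $U$ be an $m\times r$ matrix with orthonormal columns in the range of $P$, and put $Y=\det(\Xi U)$. Then $\det G\geq Y^2$. By the Cauchy--Binet formula, $Y=\sum_{|J|=r}\det\Xi_J\det U_J$ and $\sum_J(\det U_J)^2=1$. The minors $\det\Xi_J$ are orthogonal and have second moment $r!$. Hence $\E Y^2=r!$.

Write $\Xi U=\sum_j\xi_ju_j^\top$, where $|u_j|\leq1$ and $\sum_j|u_j|^2=r$. Under $\E_t$ its mean is $MU=O_t(d^{-1/2})$, by~\eqref{eq:MP}. The joint cumulants of its entries are sums over $j$. Those of orders $2,\ldots,2r$ are therefore bounded, and differ from their values under $\E$ by
\[
O\Big(|t|\sum_j|u_j|^2w_j\Big)=O_t(d^{-1/4}).
\]
Moments are polynomials in the cumulants, so $\E_tY^2=r!+O_t(d^{-1/4})$. Lemma~\ref{lem:transfer} and hypercontractivity give $\E_\nu Y^2\geq1/2$ and $\E_\nu Y^4\leq C$. H\"older's inequality then gives $\E_\nu|Y|\geq c$.
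\end{proof}

\subsection{Integration over the kernel vector}

\begin{proof}[Proof of Proposition~\ref{prop:prob}]
For a unit vector $w$, let $A_w$ be the $d\times d$ matrix of the restriction of $A$ to $w^\perp$, in an orthonormal basis. Let $D_w=|\det A_w|$, and let $s_w$ be the least singular value of $A_w$. Put $\Psi(Aw)=\prod_{i=1}^n\psi_\delta(\Xi_iw)$, and let $\sigma$ be surface measure on the unit sphere $S^d\subset\R^m$. We claim that for every $A$
\begin{equation}
\label{eq:area}
\int_W\Psi(Aw)\,D_w\,\mathbf 1\{s_w\geq\sqrt\delta\}\,d\sigma(w)\leq2\cdot\mathbf 1_{\sV}.
\end{equation}

Suppose the integrand is nonzero at some $w\in W$. Then $A$ has rank $d$ and $|Aw|\leq\sqrt n\,\delta$. There is a $y\in w^\perp$ with $Ay=Aw$ and $|y|\leq\sqrt{n\delta}<d^{-3}$. So $w-y$ is a positive kernel vector, and $\sV$ holds. Moreover, the map $w\mapsto Aw$ on the sphere is at most two-to-one and has Jacobian $D_w$. Since $\Psi$ is a probability density on $\R^d$, the change of variables formula bounds the integral by $2$. This proves~\eqref{eq:area}.

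Taking expectations in~\eqref{eq:area} gives
\begin{equation}
\label{eq:KR}
2\Pr(\sV)\geq\int_Wz^n\;\E_\nu\big[D_w\mathbf 1\{s_w\geq\sqrt\delta\}\big]\,d\sigma(w).
\end{equation}
Here $z$ and $\nu$ depend on $w$, and the $n$ blocks are now independent with law $\nu$.

Let $P_i$ be the projection onto the orthogonal complement of $w$ and the rows of $\Xi_1,\ldots,\Xi_{i-1}$. Then
\[
D_w=\prod_{i=1}^n\sqrt{\det(\Xi_iP_i\Xi_i^\top)},
\]
and $P_i$ has rank $(n-i+1)r$ unless an earlier factor vanishes. We integrate out the blocks from the last to the first. For ranks below a large constant we use~\eqref{eq:b}, and for the others~\eqref{eq:a}. Since $\sum_{k\leq d}\big(k^{-5/4}+(kd)^{-1/2}\big)\leq C$, Stirling's formula gives
\begin{equation}
\label{eq:det}
\E_\nu D_w\geq c\prod_{j=1}^n(jr)^{r/2}e^{-r/(4j)}\geq c\,(r^nn!)^{r/2}\,n^{-r/4}\geq c\,(d/e)^{d/2}.
\end{equation}

Next we remove the matrices with $s_w<\sqrt\delta$. We have $D_w\leq s_w|\adj A_w|$, where $\adj$ denotes the adjugate. By the Cauchy--Binet formula, $|\adj A_w|^2$ is the sum of the $d$ Gram determinants obtained by omitting one row of $A_w$. In each of them, order the blocks so that the incomplete one comes last. Its factor is at most $(rm)^r$, because each row has squared length at most $rm$. Applying~\eqref{eq:c} to the other blocks gives
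\[
\E_\nu|\adj A_w|^2\leq d\,(rm)^r\prod_{j=2}^n(jr)^r(1+C/j)\leq d^C(d/e)^d.
\]
Therefore
\[
\E_\nu\big[D_w\mathbf 1\{s_w<\sqrt\delta\}\big]\leq\sqrt\delta\,d^C(d/e)^{d/2},
\]
which is negligible compared with~\eqref{eq:det}.

Finally, $z^n\geq c\,(2\pi)^{-d/2}$ by Lemma~\ref{lem:transfer}, and by Lemma~\ref{lem:W}
\[
\sigma(W)\geq2^{-m-1}\,\frac{2\pi^{m/2}}{\Gamma(m/2)}\geq c\,2^{-d}\,(2\pi e/d)^{d/2}.
\]
Inserting these bounds in~\eqref{eq:KR} gives $\Pr(\sV)\geq c\,2^{-d}$.
\end{proof}

\section{Configurations and switchings}
\label{sec:switch}

The constants of the previous section depend on $N$. To obtain a uniform bound we prescribe the weights exactly, and then remove linear dependencies by exchanging symbols. Switchings were used to increase the rank of regular digraphs in~\cite{LLTTY}.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The support of a vertex extends to a set of $d+1$ states with linearly independent columns, and this set determines the vertex. This gives the upper bound. The formula for $\log V(n,N)$ follows from the two bounds, since $\log(d+1)!=(d+1)\log N+O(d\log n)$. It remains to prove the lower bound. In this proof $C$ denotes an absolute constant.

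\smallskip

\emph{Configurations.} A configuration is an ordered list of $m\leq d+1$ weighted states of the following form.
\begin{itemize}
\item If $N<n$, then $m=N\lfloor(d+1)/N\rfloor$. All states are called light and have weight $1/m$. In each coordinate, each symbol occurs $m/N$ times.
\item If $N\geq n$, then $m=d+1$. The first $n-1$ states are the constant strings on the symbols $0,\ldots,n-2$. They are called heavy and have weight $2/(nN)$. The other $nN-2(n-1)$ states are light and have weight $1/(nN)$. In each coordinate, each of the symbols $0,\ldots,n-2$ occurs in $n-2$ light states, and each other symbol in $n$ light states.
\end{itemize}
Every configuration defines a point of $\sT$. In each coordinate, every symbol occurs in a light state, because $n\geq3$. Some symbol occurs only in light states.

For $1\leq b\leq n$, Stirling's bounds give $(bN)!/b!^N\geq N^{bN}(e\sqrt n)^{-N}$. In the first case, the number of configurations is therefore at least $N^{nm}(e\sqrt n)^{-nN}$, and $N^{nm}\geq N^{n(d+1)}n^{-nN}$. In the second case it is at least
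\[
\Big(\frac{(nN)!}{n!^N\,(nN)^{2n}}\Big)^n\geq N^{n^2N}(e\sqrt n)^{-nN}N^{-4n^2},
\]
and $N^n\leq n^N$. Since $d+1\leq nN\leq2d$, in both cases there are at least $N^{n(d+1)}n^{-Cd}$ configurations.

Let $M$ be the $nN\times m$ incidence matrix of a configuration. It has a one in row $(i,a)$ and column $j$ if the $j$th state has symbol $a$ in coordinate $i$. Let $a_\kappa$ be the number of configurations with $\dim\ker M=\kappa$. Those with $\kappa=0$ give vertices, each at most $m!$ times. So it suffices to show that
\begin{equation}
\label{eq:goal}
\sum_\kappa a_\kappa\leq n^{Cd}a_0.
\end{equation}

\smallskip

\emph{Switchings.} Fix a configuration with $\kappa\geq1$. The kernel of $M^\top$ has dimension $nN-m+\kappa\geq n-1+\kappa$. Its elements $y$ for which $y(i,a)$ depends only on $i$ form a subspace of dimension $n-1$. Hence there is a coordinate $i$ for which the functions $y(i,\cdot)$ span at least $\kappa/n$ dimensions modulo constants. Call two light states \emph{left equivalent} if all these functions agree on their $i$th symbols. There are at least $s=\lceil\kappa/n\rceil+1$ left classes.

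Call two light states \emph{right equivalent} if every element of $\ker M$ takes the same value on them. An element of $\ker M$ that is constant on the light states vanishes on them, as one sees from a symbol occurring only in light states. It then vanishes on the heavy states as well. So there are at least $\kappa+1\geq s$ right classes.

Regard the light states as the edges of a bipartite multigraph between the left and the right classes. A minimal set of edges covering all classes is a disjoint union of stars, and has at least $s$ edges. Each star has a single vertex on one of the two sides, so the other stars contain at least $s-1$ edges. Thus there are at least $s(s-1)\geq(\kappa/n)^2$ ordered pairs $(j,l)$ of light states that are inequivalent in both senses.

For such a pair, exchange the symbols $a$ and $b$ of the two states in coordinate $i$. The result is a configuration with incidence matrix
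\[
M+(e_{(i,b)}-e_{(i,a)})(e_j-e_l)^\top .
\]
The first factor lies outside the column space of $M$, and the second outside its row space. So the rank increases by one. Each configuration is obtained from at most $nm^2$ switchings, and hence $a_\kappa(\kappa/n)^2\leq nm^2\,a_{\kappa-1}$. It follows that
\[
\sum_{\kappa=0}^ma_\kappa\leq a_0\,n^{3m}\sum_{\kappa=0}^m\Big(\frac{m^\kappa}{\kappa!}\Big)^2\leq a_0\,n^{3m}e^{2m}.
\]
This proves~\eqref{eq:goal}.
\end{proof}

\section{Discussion}
\label{sec:disc}

Factorized measures were introduced to reduce the cost of evaluating the multi-information. Our results show that a suitable factorization also removes obstacles to maximizing it.

\paragraph{Local vs.\ global maximizers of I}
For fixed $N$ and uniform margins, the number of local maximizers is within a constant factor of the bound given by the Upper Bound Theorem. See Theorem~\ref{thm:main}. Each has support of size at most $d+1\leq nN$, so its value is within $\log n$ of the maximum. The obstacle on $\sT$ thus concerns reaching a global maximizer more than approaching its value. With free margins there are still $2^{\Omega(n^2)}$ spurious local maximizers. For fixed $N$, natural gradient ascent from a uniformly random start reaches a global one with exponentially small probability. See Propositions~\ref{prop:simplex} and~\ref{prop:flow}.

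\paragraph{Factorized measures vs.\ I}
Under uniform margins, a spanning tree of pairs keeps the global maximizers and removes all other local maximizers. Adding margins can only harm this property. One margin of three variables destroys it, and for $N\geq3$ so does one additional pair. See Theorem~\ref{thm:class}. With free margins, $N\geq3$ and $n\geq4$, the shape of the tree matters too, and only the star avoids strict spurious local maximizers. See Theorem~\ref{thm:free}.

\subsection*{Possible generalizations}

For $N\geq3$ we have not shown that the ratio of $V(n,N)$ to the upper bound in Theorem~\ref{thm:main} converges. Our method counts only vertices whose defining equations are reasonably well conditioned, and an asymptotic formula would require a sharper bound on the others. For fixed $n$, the factor $e^{O(N)}$ in Theorem~\ref{thm:uniform} is undetermined.

With free margins, Theorem~\ref{thm:free} does not classify the binary families other than trees, or the families on three variables other than stars. For $N\geq3$ it does not exclude non-strict spurious local maximizers for stars. We have also not proved that a particular gradient method converges for the families without spurious local maximizers. It would be interesting to do so, and to study the same questions for the parametrized sets of distributions that occur in learning.

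\end{document}
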